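# Offset-Free Passivity-Based Control of Modular AC Microgrids under Latency, Sampling, and Filter Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular islanded AC microgrids rely on inverters that are equilibrium-independent passive (EIP) and hold their voltage without offset. This paper asks when both properties survive a digital implementation. The inverter model is averaged, balanced, and unsaturated, with filter impedance $Z=R+j\omega_0L$, exact sensors, and synchronized $dq$ frames.

For arbitrary causal controllers with latency $T>0$, the two properties are compatible if and only if $R>0$. The infimal voltage-time area per ampere of load change is then exactly $L+T|Z|^2/(2R)$. Even for $R>0$, no controller has both properties if it samples at a bounded rate behind a stable finite-dimensional linear anti-aliasing filter. A balanced linear time-invariant controller with a single integrator, if offset-free on an open set of filters, is unstable on some two-node network.

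We then give one explicit digital controller with integrating sensors. It is EIP and offset-free for every $R$ in a given compact positive interval, every $L$ below a given bound, and every sampling and delay pattern with a given bound on the data age. Any connected network of such units, lossy lines, and monotone loads is globally asymptotically stable. For predominantly inductive filters, the voltage-time area is within a constant factor of the worst-case limit.

## I. Introduction

An islanded AC microgrid (ImG) is modular if distributed generation units (DGUs), lines, and loads can be combined freely without retuning. Strehle, Nahata, Malan, Hohmann, and Ferrari-Trecate [1] obtain modularity from *equilibrium-independent passivity* (EIP) [2]. They show that their port-Hamiltonian controller with integral action, as well as the PI controller of [3], makes a DGU EIP and removes its steady-state voltage error. Their proofs concern continuous controllers that act instantly and know the output filter. An actual inverter samples its measurements, acts late, and knows its filter only within tolerances. Whether such an inverter can have the same guarantee decides whether the framework can be implemented.

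Two lines of work bear on this question. The first concerns converters. Recent modular certificates [4]–[6] relax passivity considerably, mostly for linear time-invariant (LTI) small-signal models. Delay and sampling are known to create negative resistance, and designs usually seek passivity on a frequency band [7], [8]. Peng et al. [9] point out that a band does not give a modular certificate, and they regard delay as an obstacle to passivity at all frequencies. The degradation of passivity indices under sampling is estimated in [10].

The second line comes from robotics and is closest in method. Colgate and Schenkel [11] characterize the periodically sampled linear controllers that keep a damped mass passive. Wave variables make a delayed channel passive [12], [13], and interval means allow exact energy accounting across a sampler [14]. The ImG problem adds a requirement that is not treated there. An offset-free inverter must cancel, in steady state, the very resistance on which its passivity depends.

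This paper makes four contributions.

*First*, we characterize passivity for all causal controllers with latency, including nonlinear and time-varying ones. The characterization is a converse to the wave-variable construction, and it yields the exact limit of voltage regulation (Theorem 1).

*Second*, we prove that sampling at a bounded rate behind a stable finite-dimensional linear filter forces a voltage offset on every passive DGU with $R>0$ (Theorem 2). No algorithm in the processor can remove this offset.

*Third*, we show that a balanced LTI controller needs two integrators to be modular and offset-free on an open set of filters (Theorem 3). The internal model principle [15] asks for only one. In particular, the controller of [1] with equal $d$ and $q$ gains loses its guarantee under any inductance error.

*Fourth*, we construct a digital controller that overcomes the three obstructions together (Theorem 4). With monotone loads, it globally stabilizes every connected ImG under bounded filter uncertainty and uncoordinated sampling with bounded data age (Theorem 5).

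### A. Preliminaries and notation

*1) Signals.* A $dq$ vector is identified with $x^{\mathrm d}+jx^{\mathrm q}\in\mathbb C$, and $a\cdot b$ is the Euclidean product in $\mathbb C=\mathbb R^2$. We write $\langle a,b\rangle=\int_0^\infty a\cdot b\,dt$ and $\|a\|^2=\langle a,a\rangle$. The unitary Fourier transform of a signal extended by zero is $\hat a$. A bar marks an equilibrium value, and $V^*$ is a voltage reference. A map $f:\mathbb C\to\mathbb C$ is *monotone* if $(a-b)\cdot(f(a)-f(b))\ge0$ for all $a,b$.

*2) Barbalat's lemma.* A uniformly continuous signal $x$ tends to zero if $x\in L^2$, or if $\int_t^{t+a}x\to0$ as $t\to\infty$ for every $a>0$.

## II. Modeling and Problem Formulation

We use the electrical model of [1] in a frame rotating at $\omega_0>0$.

**Assumption 1.** Signals are balanced and the $dq$ frames are synchronized. Inverters are averaged and do not saturate. Sensors are exact, and sensing and holding take place in the $dq$ frame.

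### A. Islanded AC microgrid model

The ImG is a finite connected graph. Node $n$ has a capacitance $C_n>0$, which includes the adjacent legs of the $\Pi$-lines, and a load current $f_n(V_n)$, possibly zero. Line $l$, from node $a$ to node $b$, has $R_l,L_l>0$. The dynamics are

$$
\begin{aligned}
C_n\dot V_n&=-j\omega_0C_nV_n+I_n+d_n,\qquad
d_n=-f_n(V_n)+\sum_{l\text{ into }n}I_l-\sum_{l\text{ out of }n}I_l,\\
L_l\dot I_l&=-(R_l+j\omega_0L_l)I_l+V_a-V_b .
\end{aligned}\tag{1}
$$

At a node without a DGU, $I_n=0$. At a DGU we drop the node index, and the inverter voltage $u$ drives the filter current through

$$
L\dot I=-ZI-V+u,\qquad Z=R+jX,\quad X=\omega_0L,\tag{2}
$$

where $L>0$ and $R\ge0$. We write $Z^\dagger=R-jX$.

Consider one DGU with $d$ as a free, piecewise continuous input. Given an equilibrium, put

$$
v=V-\bar V,\qquad i=\bar I-I,\qquad w=u-\bar u,\qquad \delta=d-\bar d .
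$$

Note the sign of $i$. Then

$$
L\dot i=-Zi+v-w,\qquad C\dot v=-i-j\omega_0Cv+\delta .\tag{3}
$$

Let $H=\frac12(L|i|^2+C|v|^2)$ be the shifted energy and $W(t)=\int_0^tv\cdot\delta$ the supply. By (3),

$$
W(t)=H(t)-H(0)+\int_0^t\big(R|i|^2+i\cdot w\big).\tag{4}
$$

For $R>0$, the integrand equals $(|w+2Ri|^2-|w|^2)/(4R)$.

### B. Problem formulation

Once the initial state is fixed, any well-posed controller defines a causal map $\delta\mapsto w$ with locally square-integrable output. We impose no further structure unless it is stated.

**Definition 1.** A DGU is *passive at an equilibrium* if, when started there, it satisfies $W(t)\ge0$ for all inputs and times. It is *EIP* if this holds at every equilibrium and if, from any other initial state, $W(t)$ has a lower bound independent of the input and of $t$.

This is the integral form of the storage inequality in [1].

**Definition 2.** A DGU started at an equilibrium is *offset-free* if
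$$(v,i,w)\to(0,\Delta,-Z\Delta)$$
for every input $\delta$ that equals a constant $\Delta$ from some time on. Its *apparent inductance* $\Lambda_{\mathrm a}\in[0,\infty]$ is the supremum of
$$\limsup_{t\to\infty}\frac1{|\Delta|}\Big|\int_0^tv\Big|$$
over these inputs with $\Delta\ne0$.

Thus $\Lambda_{\mathrm a}$ is the net voltage-time area of the transient per ampere of load change.

**Problem 1.** When can a DGU be made EIP and offset-free in spite of latency, sampling, and filter uncertainty? How small can $\Lambda_{\mathrm a}$ be, and is every ImG of such DGUs asymptotically stable?

## III. Limits of Implementable Controllers

### A. Latency

A controller has *latency* $T$ if, for every $t\ge0$, inputs that agree on $[0,t]$ produce the same $w$ on $[0,t+T]$. While the control is committed in this way, the network can move the filter current almost freely.

**Lemma 1.** Fix a compact interval of positive length, square-integrable signals $w$ and $b$ on it, and initial and final states for (3). There are smooth inputs $\delta$ that join these states and make $i$ arbitrarily close to $b$ in $L^2$.

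*Proof.* Let $p$ be smooth, with $p=\dot p=0$ at the initial time. The input
$$\delta=p+C\big(\tfrac d{dt}+j\omega_0\big)(L\dot p+Zp)$$
adds $(p,L\dot p+Zp)$ to the response $(i,v)$ obtained with $\delta=0$. The final state prescribes only the final values of $p$ and $\dot p$. Smooth functions with these boundary values are dense in $L^2$. ∎

**Theorem 1.** Let a DGU have latency $T>0$ and start at an equilibrium.

(a) If $R=0$, it is passive there if and only if $w=0$ for every input. It cannot then be offset-free.

(b) If $R>0$, it is passive there if and only if, for all inputs and all $t\ge0$,
$$
\int_0^{t+T}|w|^2\le\int_0^t|w+2Ri|^2 .\tag{5}
$$

(c) If $R>0$ and the DGU is passive and offset-free there, then
$$
\Lambda_{\mathrm a}\ \ge\ \Lambda_{\min}(R,L,T):=L+\frac{T|Z|^2}{2R}.\tag{6}
$$
Conversely, every finite value above $\Lambda_{\min}$ is attained by a linear controller with latency $T$ that is EIP and offset-free.

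*Proof.* Let $R>0$. By (4), inequality (5) is equivalent to
$$
W(t)\ge H(t)+\frac1{4R}\int_t^{t+T}|w|^2,\tag{7}
$$
which implies passivity.

Conversely, assume passivity and fix an input and a time $t$. Changing the input after $t$ leaves $w$ unchanged up to $t+T$. By Lemma 1, we can reach $H(t+T)=0$ with $i$ arbitrarily close to any $b\in L^2(t,t+T)$. Since $W(t+T)\ge0$,
$$
0\le W(t)-H(t)+\int_t^{t+T}\big(R|b|^2+b\cdot w\big).
$$
The choice $b=-w/(2R)$ gives (7) and proves (b).

For $R=0$, take $b=-\lambda w$ in the same inequality and let $\lambda\to\infty$. This forces $w=0$. Conversely, $w=0$ gives $W=H\ge0$. As $Z\ne0$, part (a) follows.

*Lower bound in (c).* Assume $\Lambda_{\mathrm a}<\infty$, and fix $\eta>0$ and $\Delta\ne0$. We build a staircase $\delta=n\Delta$ on $[\tau_{n-1},\tau_n)$, with $\tau_0=0$, and put
$$a_n=|\Delta|^{-2}\,\Delta\cdot\int_0^{\tau_n}v .$$
If the input stays at $n\Delta$ after $\tau_{n-1}$, the right side of (7) tends to $\frac12\Lambda_{\min}n^2|\Delta|^2$. We can therefore choose $\tau_n\ge\tau_{n-1}+1$ so that
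$$
a_n\le(\Lambda_{\mathrm a}+\eta)n,\qquad W(\tau_n)\ge\tfrac12(\Lambda_{\min}-\eta)n^2|\Delta|^2 .
$$
By causality, later steps preserve these inequalities.

Let $A_n=a_1+\dots+a_n$ and $A_0=0$. Summation by parts gives
$$W(\tau_n)/|\Delta|^2=na_n-A_{n-1}=nA_n-(n+1)A_{n-1}.$$
Dividing by $n(n+1)$ and summing, we obtain
$$
\frac{\Lambda_{\min}-\eta}2\sum_{m=1}^n\frac m{m+1}\le\frac{A_n}{n+1}\le\frac{\Lambda_{\mathrm a}+\eta}2\,n .
$$
Divide by $n$, and let $n\to\infty$ and then $\eta\to0$. This proves (6).

*Sharpness.* For $\theta>0$ and $\Gamma=-Z/Z^\dagger$, use the wave-variable controller (cf. [12], [13])
$$
\theta\dot y=-y+\Gamma(u-V^*-2RI),\qquad u(t)=V^*+y(t-T).
$$
For each $\bar d$ there is a unique equilibrium, with $\bar y=Z\bar I$ and $\bar V=V^*$. Let $y$ now denote the deviation. Then $\theta\dot y+y=\Gamma(w+2Ri)$, or equivalently
$$
\theta\dot y+(y-w)=-\frac{2R}{Z^\dagger}(w+Zi).\tag{8}
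$$
Since $|\Gamma|=1$, the storage
$$U=H+\frac1{4R}\Big(\theta|y|^2+\int_{t-T}^t|y|^2\Big)$$
satisfies $\dot U=v\cdot\delta-\theta^2|\dot y|^2/(4R)$. Hence the DGU is EIP.

For an eventually constant input, measure deviations from the final equilibrium. Then $U$ is bounded and $\dot y\in L^2$. The linear equations also bound the first two derivatives of all signals for large $t$. Barbalat's lemma gives $\dot y\to0$, so $\dot w\to0$ and, by (8), $w+Zi\to0$. Further applications, together with (3), give $\dot i\to0$, $v\to0$, $\dot v\to0$, and $i\to0$. Thus the DGU is offset-free.

Finally, measure deviations from the initial equilibrium. We have $y\to-Z\Delta$ and $\int_0^t(y-w)\to-TZ\Delta$. Integrating (8) and $v=L\dot i+w+Zi$ yields
$$\int_0^\infty v=\Big(L+\frac{(T+\theta)|Z|^2}{2R}\Big)\Delta.\qquad∎$$

**Remark 1.** Inequality (7) says that a committed voltage must be backed by energy already received. A smaller resistance makes the commitment more expensive. At fixed latency, the best possible regulation therefore deteriorates without bound as the filter becomes lossless.

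### B. Sampling

We call a controller *conventionally sampled* if it has the following structure. A finite-dimensional, asymptotically stable real LTI *front end* is driven by $(V,I,d)$. There are instants $0=t_0<t_1<\cdots$ with $t_{m+1}-t_m\ge h>0$. For $t<t_{m+1}$, the voltage $u(t)$ is an arbitrary function of $t$ and of the values of $V$, $I$, $d$, and the front-end state at $t_0,\dots,t_m$.

This class allows anti-aliasing filters of any order, any algorithm, any hold, and zero computation time.

**Theorem 2.** Let $R>0$. There is a constant $G>0$, depending only on (3), the front end, and $h$, with the following property. Suppose that a conventionally sampled DGU is passive at an equilibrium, and that its response from there to a constant $\delta$ converges to $(v_\infty,i_\infty,w_\infty)$. Then
$$
v_\infty\cdot i_\infty\ge G\,|v_\infty+Z^\dagger i_\infty|^2 .\tag{9}
$$
In particular, it is not offset-free.

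*Proof.* We first construct a current pulse that carries charge and leaves no trace in the samples.

Consider (3) with $w=0$, together with the front end, and call the joint deviation state $x$. This system is asymptotically stable. Its static gain from $\delta$ to $i$ is $(1+j\omega_0CZ)^{-1}\ne0$. Append the state $q$ with $\dot q=i$. For every $q_0\in\mathbb C$, a compactly supported input with a suitable integral drives $(x,q)$ from the origin asymptotically to $(0,q_0)$. The reachable subspace is closed, so it contains $(0,q_0)$.

Every reachable state of an LTI system can be reached in time $h$ by a smooth input supported in $(0,h)$. Choose such inputs for $q_0=1$ and $q_0=j$, and take real linear combinations. For each $q_0$ we obtain a pulse whose filter current $p$ satisfies
$$
x(0)=x(h)=0,\qquad\int_0^hp=q_0,\qquad\|p\|^2\le\kappa|q_0|^2,
$$
with a fixed $\kappa>0$.

Now consider the given closed-loop response. Its limits satisfy $v_\infty=w_\infty+Zi_\infty$, so (4) gives $W(t)/t\to v_\infty\cdot i_\infty$. Put
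$$b=2Ri_\infty+w_\infty=v_\infty+Z^\dagger i_\infty,\qquad q_0=-\frac b{2R\kappa}.$$
In each sampling interval, add $\lfloor(t_{m+1}-t_m)/h\rfloor$ consecutive copies of the pulse to the input. By induction on $m$, all samples are unchanged, and hence so is $w$.

By (4), one pulse changes the supply by $R\|p\|^2+\int p\cdot(2Ri+w)$, where $i$ is the unperturbed current. For late pulses, this tends to
$$R\|p\|^2+q_0\cdot b\le-\frac{|b|^2}{4R\kappa}.$$
Between $t_m/(2h)$ and $t_m/h$ pulses precede $t_m$. Passivity along the perturbed input thus gives
$$0\le v_\infty\cdot i_\infty-\frac{|b|^2}{8R\kappa h},$$
which is (9). It excludes $v_\infty=0$ with $i_\infty\ne0$. ∎

### C. Filter uncertainty

A *balanced LTI controller* is given by $w=K_i(s)i-K_v(s)v$, with scalar complex meromorphic $K_i,K_v$ and $1+K_v\not\equiv0$. Delays are allowed. The impedance of the controlled filter branch and the admittance of the DGU are
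$$
Z_{\mathrm b}(s)=\frac{Z+Ls+K_i(s)}{1+K_v(s)},\qquad Y(s)=C(s+j\omega_0)+\frac1{Z_{\mathrm b}(s)} .
$$
Zero steady-state error means $Z_{\mathrm b}(0)=0$. The next lemma adapts the converse passivity argument of [16] to the components of (1).

**Lemma 2.** Let $K_i$, $K_v$, and $Y$ be analytic at $j\omega$, where $\omega\ne-\omega_0$, and let $\operatorname{Re}Y(j\omega)<0$. Then some ImG consisting of this DGU, one $\Pi$-line, and one resistive load has an exponentially growing mode.

*Proof.* Let the line have resistance $r$, inductance $l$, and legs $c_0$, and let the load have conductance $g$. With $p=s+j\omega_0$, there is a mode $e^{st}$ if
$$
r+lp=-\frac1{Y(s)+c_0p}-\frac1{c_0p+g}.
$$
First take $s=j\omega$ and $g=0$. The right side has positive real part. For small $c_0>0$, its imaginary part has the sign of $\omega+\omega_0$. The equation therefore determines $r,l>0$. By continuity, they stay positive for $s=\lambda+j\omega$ with small $\lambda>0$, and for small $g>0$. ∎

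**Theorem 3.** Let one balanced LTI controller give $Z_{\mathrm b}(0)=0$ for three filters whose impedances $Z$ are not collinear in $\mathbb C$. Unless $K_v$ has a pole of order at least two at $s=0$, one of these DGUs is unstable in an ImG with one line and one resistive load.

*Proof.* Write $Z_{\mathrm b}=S\,(Z+Ls)+N$, where $S=(1+K_v)^{-1}$ and $N=SK_i$. Subtracting the expressions for two filters shows that $S$ is analytic at $0$ and vanishes there. The same then holds for $N$, and
$$Z_{\mathrm b}'(0)=S'(0)Z+N'(0).$$
If the pole of $K_v$ has order less than two, then $S'(0)\ne0$. In that case $Z_{\mathrm b}'(0)$ is real only for $Z$ on one line. For one of the three filters,
$$\operatorname{Re}Z_{\mathrm b}(j\omega)=-\omega\operatorname{Im}Z_{\mathrm b}'(0)+O(\omega^2)$$
is therefore negative for small $\omega$ of one sign. Then $\operatorname{Re}Y(j\omega)<0$, and Lemma 2 applies. ∎

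**Remark 2.** Take the controller of [1, Sec. III-A] with equal gains $\alpha,\nu,k_{\mathrm I}$ on both axes and nominal values $Z_0,L_0$. It gives
$$
Z_{\mathrm b}(s)=\frac{Z-Z_0+Ls-\alpha/\nu}{\nu+k_{\mathrm I}L_0-\alpha k_{\mathrm I}/s}.\tag{10}
$$
Here $Z_{\mathrm b}'(0)$ is nonreal whenever $L\ne L_0$. Every inductance error thus admits an unstable two-node ImG.

**Remark 3.** Theorems 1 and 2 concern passivity. For balanced LTI controllers with $1/Y\in H^\infty$, stability on all two-node ImGs implies passivity, by Lemma 2 and Plancherel's theorem. In that class, (6) limits modular stability itself.

## IV. Control Design

Section III suggests a design that integrates before it samples, uses two integrators, and has an apparent inductance of order $L+T|Z|^2/R$. We show that these measures suffice.

**Assumption 2.** The filter satisfies $0<R_1\le R\le R_2$ and $0<L\le L_2$. Only these bounds are known. The capacitance $C>0$ is arbitrary.

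**Assumption 3.** The DGU samples at instants $0=t_0<t_1<\cdots\to\infty$. At time $t$ it applies the command computed from the data up to $\sigma(t)\in\{t_m\}$. The function $\sigma$ is measurable and satisfies $t-T\le\sigma(t)\le t$ for a known $T>0$.

Assumption 3 allows jitter, varying computation times, and lost commands. It implies $t_{m+1}-t_m\le T$.

### A. The controller

Let $P$ replace a signal by its mean on each interval $[t_m,t_{m+1})$. Set
$$
k=3R_2+2\omega_0L_2,\qquad
\Lambda=\max\Big\{8L_2,\ \frac{24k^2T}{R_1}\Big\},\qquad\Omega=\frac k\Lambda .\tag{11}
$$
The controller is
$$
\begin{aligned}
\dot\varphi&=V-V^*,\\
\dot y&=-2\Omega y+\zeta-k\Omega\,PI-2\Omega^2P\varphi,\\
\dot\zeta&=-k\Omega^2PI-\Omega^3P\varphi,\\
u(t)&=V^*+y(\sigma(t)).
\end{aligned}\tag{12}
$$

This is a causal digital algorithm. The sensor forms $\varphi$. At $t_{m+1}$, the processor receives the means of $I$ and $\varphi$ over the elapsed interval, together with its length. It then advances $(y,\zeta)$ by solving a linear equation with constant input. Values of $(y,\zeta)$ between samples are used only in the analysis. For periodic sampling, successive means of $\varphi$ differ by an integral of $V-V^*$ against a triangular window, as in a second-order sinc filter.

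For each $\bar d$ there is exactly one equilibrium. It has
$$\bar V=V^*,\qquad\bar I=j\omega_0CV^*-\bar d,\qquad\bar y=Z\bar I,\qquad\bar\varphi=-\Lambda\bar I .\tag{13}$$

### B. Dissipation estimate

In the rest of this section, we choose the unit of time so that $\Omega=1$, and we write $\ell=\Omega L$ and $\varepsilon=\Omega T$. By (11),
$$
|Z|\le\frac k2,\qquad\ell\le\frac k8,\qquad\varepsilon k\le\frac{R_1}{24},\qquad\varepsilon\le\frac1{72}.\tag{14}
$$
Let $\varphi,y,\zeta$ denote deviations from an equilibrium. Put $\psi=\varphi-\ell i$ and $\chi=(\psi,y,\zeta)$. Then
$$
\begin{aligned}
\dot\psi&=w+Zi,\qquad w(t)=y(\sigma(t)),\\
\dot y&=-2y+\zeta+kPi-2P(\psi+\ell i),\\
\dot\zeta&=kPi-P(\psi+\ell i).
\end{aligned}\tag{15}
$$

We regard (15) as a linear system with input $i$. It is solved one sampling interval at a time: $w$ is known on the interval and determines $\psi$, which determines $y$ and $\zeta$. Hence $w$ and $\psi$ on $[0,t]$ depend only on $\chi(0)$ and on $i$ restricted to $[0,t]$. If $t$ is a sampling instant, this is true of all signals.

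Define the implementation errors $e=(e_1,e_2,e_3)$ and a frequency weight $\gamma\ge0$ by
$$
e_1=(P-1)\varphi,\quad e_2=(P-1)i,\quad e_3=w-y,\qquad
\gamma(\omega)^2=\frac{\omega^2+\omega^4+\omega^6}{1+\omega^6}.
$$
The weight satisfies $\min\{|\omega|,1\}\le\gamma\le\sqrt2$. Below, $c$ denotes constants that depend only on the design data in (11).

**Lemma 3.** Let $i\in L^2$ and $E=\|\gamma\hat i\|_{L^2(\mathbb R)}$. Under Assumptions 2 and 3, the solution of (15) satisfies
$$
\|\dot\psi\|+\|e\|\le c\,(E+|\chi(0)|),\tag{16}
$$
$$
\langle i,\dot\psi\rangle\ge\frac{R_1}4E^2-c|\chi(0)|^2 .\tag{17}
$$

*Proof. Step 1: transfer functions.* With $i$ and $e$ as inputs, (15) is an LTI system with the Hurwitz characteristic polynomial $D(s)=s^3+2s^2+2s+1$. Put
$$
Q=\frac{2s+1}D,\qquad S=1-Q=\frac{s^2(s+2)}D,\qquad N=\frac{ks(s+1)}D .
$$
For zero initial state, elimination gives $y=N(i+e_2)-Q\big((Z+\ell s)i+e_3+se_1\big)$. Therefore, up to free responses of norm at most $c|\chi(0)|$,
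$$
\begin{aligned}
\dot\psi&=(N+SZ-\ell sQ)\,i+Ne_2+Se_3-sQe_1,\\
\dot y&=(sN-sQZ-\ell s^2Q)\,i+sNe_2-sQe_3-s^2Qe_1 .
\end{aligned}\tag{18}
$$
Since $|D(j\omega)|^2=1+\omega^6$, on the imaginary axis we have
$$
|N|,\ |sN|\le k\gamma,\qquad|S|,\ |sQ|,\ |s^2Q|\le2\gamma .\tag{19}
$$
By (14), both coefficients of $i$ in (18) have modulus at most $\frac94k\gamma$.

*Step 2: size of the errors.* The operator $P$ is an orthogonal projection, and Poincaré's inequality gives
$$\|(1-P)x\|\le\varepsilon\|\dot x\|.\tag{20}$$
Split $i$ into its parts with $|\omega|\le1$ and $|\omega|>1$, and apply (20) to the first. This gives $\|e_2\|\le\sqrt{1+\varepsilon^2}\,E\le1.01E$. Moreover,
$$\|e_1\|\le\varepsilon\|\dot\psi\|+\ell\|e_2\|,\qquad\|e_3\|\le\varepsilon\|\dot y\|.$$
The last bound, standard for varying delays [17], follows from $|e_3(t)|\le\int_{\max(0,t-\varepsilon)}^t|\dot y|$ and Young's inequality.

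Let
$$M=\max\{\|\dot\psi\|,\|\dot y\|\},\qquad B=k\|e_2\|+2\|e_1\|+2\|e_3\|,$$
with the norms first taken on $[0,t_m]$, where they are finite. The preceding bounds hold on that interval, and the filters in (18) are causal. Thus
$$
B\le\tfrac54(1.01)kE+4\varepsilon M,\qquad
M\le\tfrac94kE+\sqrt2\,B+c|\chi(0)| .
$$
Using $\varepsilon\le1/72$ and letting $m\to\infty$, we find
$$
M\le\tfrac92kE+c|\chi(0)|,\qquad B\le2kE+c|\chi(0)| .\tag{21}
$$
This proves (16).

*Step 3: zero initial state.* On the imaginary axis,
$$
S=\frac{\omega^6+2\omega^4-2\omega^2+3j\omega^3}{1+\omega^6},\qquad
\operatorname{Re}N=\frac{k(\omega^2+\omega^4)}{1+\omega^6}.
$$
Consequently,
$$
\operatorname{Re}(N+SZ-\ell sQ)-R\gamma^2
=\frac{\omega^2\big[(k-3R)-3X\omega+(k+R-3\ell)\omega^2\big]}{1+\omega^6}.
$$
We have $k-3R\ge2X$ and $k-3\ell\ge\frac58k\ge\frac54X$. The bracket is thus at least $X(2-3\omega+\frac54\omega^2)>0$. Hence the first term of $\dot\psi$ in (18) contributes at least $RE^2$ to $\langle i,\dot\psi\rangle$.

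For the term $Ne_2$, let $x$ be the image of $i$ under the adjoint of $N$. By (19), $\|\dot x\|\le kE$. Since $Pe_2=0$, inequality (20) gives
$$
|\langle i,Ne_2\rangle|=|\langle(1-P)x,e_2\rangle|\le\varepsilon kE\|e_2\| .
$$
This is where interval means are essential: $e_2$ need not be small, but it is nearly orthogonal to slow signals. In the same way, $|\langle i,sQe_1\rangle|\le2\varepsilon E\|e_1\|$. Finally, $|\langle i,Se_3\rangle|\le2E\|e_3\|\le2\varepsilon EM$.

By (21) and (14), the three error terms total at most
$$\varepsilon E(B+2M)\le11\varepsilon kE^2\le\tfrac12R_1E^2 .$$
Therefore $\langle i,\dot\psi\rangle\ge\frac12R_1E^2$ when $\chi(0)=0$.

*Step 4: arbitrary initial state.* By linearity, it remains to add the solution $\psi_0$ of (15) with zero input. By (16) and stability of $D$, it satisfies $\|\psi_0\|+\|\dot\psi_0\|\le c|\chi(0)|$. Write
$$i=z+\xi,\qquad\dot\xi=z,\qquad\xi(0)=0.\tag{22}$$
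Then $z=\frac s{s+1}i$, so $\|z\|\le E$. Both $\xi$ and $\psi_0$ vanish at infinity, and integration by parts gives
$$
|\langle i,\dot\psi_0\rangle|=|\langle z,\dot\psi_0-\psi_0\rangle|\le\tfrac14R_1E^2+c|\chi(0)|^2 .
$$
Together with Step 3, this proves (17). ∎

### C. Passivity and regulation

Along a trajectory of the DGU, let $E(t)$ be the quantity $E$ of Lemma 3 for the truncated current $i\,\mathbf 1_{[0,t]}$.

**Theorem 4.** Under Assumptions 1–3, the DGU controlled by (11)–(12) has the following properties for every admissible filter and schedule.

(a) It is EIP. For every equilibrium, initial state, input, and time,
$$
W(t)\ge H(t)-H(0)+\frac{R_1}4E(t)^2-c|\chi(0)|^2 .\tag{23}
$$

(b) If $\delta$ is bounded and $W$ is bounded above, then $v\to0$ and
$$\sup|\chi|\le c\big(|\chi(0)|+\sup|i|+\sup E\big).$$
If also $\delta\to0$, then $i,w,\chi\to0$.

(c) It is offset-free, and $\Lambda_{\mathrm a}=\Lambda$.

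*Proof.* (a) Apply Lemma 3 to the truncated current. By causality, the resulting $\dot\psi$ equals the actual $w+Zi$ on $[0,t]$. The left side of (17) is therefore $\int_0^t(R|i|^2+i\cdot w)$, and (4) gives (23).

(b) By (23), $i$, $v$, and $E$ are bounded. By (3), $\dot v$ is bounded. Applying (16) and (22) to truncations at $t_m\to\infty$ shows that $\dot\psi$, $e$, and $z$ belong to $L^2$.

Since $\ell\dot i=v-\dot\psi$, the current $i$ is uniformly continuous. So are $\xi$ and $z$, and hence $z\to0$. It follows that $i(t+a)-i(t)\to0$ for each $a>0$. Thus
$$
\int_t^{t+a}v=\ell\big(i(t+a)-i(t)\big)+\int_t^{t+a}\dot\psi\ \to\ 0,
$$
and Barbalat's lemma gives $v\to0$.

The vector $\chi$ is the state of a stable LTI system driven by the bounded signal $i$ and by $e\in L^2$. This gives its bound. If $\delta\to0$, the capacitor equation gives $\int_t^{t+a}i\to0$, so $i\to0$. Then $\chi\to0$ and $w\to0$.

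(c) For an eventually constant input, apply (b) relative to the final equilibrium. A change $\Delta$ in $\bar d$ changes $\bar I$ by $-\Delta$. By (12) and (13), $\int_0^\infty(V-V^*)=\Lambda\Delta$. ∎

**Corollary 1.** Any design that is EIP and offset-free for all filters and schedules in Assumptions 2 and 3 has worst-case apparent inductance at least $\Lambda_{\min}(R_1,L_2,T)$. With $\rho=R_2/(\omega_0L_2)$, the design (11)–(12) satisfies
$$\Lambda\le48(2+3\rho)^2\,\Lambda_{\min}(R_1,L_2,T).$$

*Proof.* Let $0<T'<T$. Sample with period $T-T'$, and let $\sigma(t)$ be the last sampling instant not after $\max\{0,t-T'\}$. This schedule is admissible and imposes latency $T'$. Apply Theorem 1(c) to the filter $(R_1,L_2)$, and let $T'\to T$. The upper bound follows from (11), since $k=(2+3\rho)\omega_0L_2$. ∎

## V. Modular Stability Analysis

We now combine (23) with the power-preserving interconnection used in [1]. The closed loop is time-varying, so Theorem 4(b) takes the place of LaSalle's principle.

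**Theorem 5.** Consider a connected ImG (1)–(2) under Assumption 1, with at least one DGU. Let every DGU satisfy Assumptions 2 and 3 and use (11)–(12), each with its own bounds, schedule, and reference.

(a) If all loads are locally Lipschitz and monotone on $\mathbb C$, the ImG has a unique equilibrium. It is globally asymptotically stable, and every DGU voltage equals its reference there.

(b) If an equilibrium is given and each load is locally Lipschitz and monotone near its equilibrium voltage, that equilibrium is locally asymptotically stable.

*Proof. Equilibrium.* By (13), the DGU voltages must equal their references. With $Z_l=R_l+j\omega_0L_l$, the remaining voltages must solve
$$
j\omega_0C_nV_n+f_n(V_n)+\sum_{l\text{ joining }n,n'}\frac{V_n-V_{n'}}{Z_l}=0 .
$$
We have $\operatorname{Re}(1/Z_l)>0$, and the Laplacian with these weights, grounded at the DGUs, is positive definite. In case (a), the left side is therefore a continuous, strongly monotone map of the unknown voltages. Such a map on a Euclidean space is bijective. The voltages determine all other equilibrium values.

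*Stability.* Let $i_l=I_l-\bar I_l$, and let $\mathcal H$ be the total shifted energy of all inductors and capacitors. Monotonicity and (1) give
$$
\sum_nv_n\cdot\delta_n\le-\sum_l(v_a-v_b)\cdot i_l
=-\sum_l\Big(R_l|i_l|^2+\frac d{dt}\frac{L_l|i_l|^2}2\Big).
$$
At a node without a DGU, $v_n\cdot\delta_n=\frac d{dt}\frac12C_n|v_n|^2$. At the DGUs we use (23), converted to a common unit of time. Integration yields
$$
\mathcal H(t)+\sum_lR_l\int_0^t|i_l|^2+\sum_{\text{DGUs}}\frac{R_{1,n}}4E_n(t)^2
\le\mathcal H(0)+\sum_{\text{DGUs}}c_n|\chi_n(0)|^2 .\tag{24}
$$
Solutions are constructed between successive sampling instants, and (24) excludes finite escape. It also bounds every $\delta_n$.

The sum of the nodal supplies $W_n$ is bounded above, and each $W_n$ is bounded below. Hence each is bounded above, and Theorem 4(b) applies. Together with (24), it bounds all deviations by a constant times the initial deviation. This proves Lyapunov stability.

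*Convergence.* By Theorem 4(b), $v_n\to0$ at every DGU. Each $i_l$ is square integrable with bounded derivative, so $i_l\to0$. The line equation and Barbalat's lemma then give $v_a-v_b\to0$ across every line. By connectivity, all voltage deviations tend to zero. Hence $\delta_n\to0$, and Theorem 4(b) gives convergence of the remaining states.

In case (b), inequality (24) holds while the voltages remain in the given neighborhoods. For small initial deviations it prevents them from leaving, so the same argument applies. ∎

**Remark 4.** Part (b) is the case relevant to the ZIP and exponential loads of [1]. Neither part requires strict monotonicity. The constants $c_n$ in (24) do not depend on the network or on the sampling schedules.

## VI. Numerical Illustration

The following values are evaluations of the formulas above; no simulations are reported. We take the filter of [1], with $R=0.1\ \Omega$ and $L=1.8$ mH at 50 Hz, and set $T=200\ \mu$s.

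*Latency.* The limit (6) is 2.13 mH. It rises to 8.2 mH for $R=5$ m$\Omega$ and to 33.8 mH for $R=1$ m$\Omega$. The tuning in [1] has apparent inductance $1/(\nu k_{\mathrm I})=10$ mH. With the last of these filters, no passive offset-free controller with this latency can match it.

*Inductance error.* Let $L$ be 10% below its nominal value. With the tuning of [1], the impedance (10) has negative real part for approximately $-5.6<\omega<0$ rad/s. Its minimum is about $-0.16$ m$\Omega$. This defeats the guarantee over all positive line parameters. It is far smaller than the line resistances simulated in [1], so it does not conflict with those simulations.

*Robust design.* For $0.08\le R\le0.12\ \Omega$ and $L\le2.16$ mH, formula (11) gives $k=1.72\ \Omega$, $\Lambda=177$ mH, and a bandwidth $k/\Lambda$ of 9.7 rad/s. The lower bound of Corollary 1 is 2.74 mH.

## VII. Conclusion

Under Assumption 1, the combination of EIP and exact voltage regulation can be implemented digitally, but only under specific conditions. Latency requires physical resistance and imposes the sharp limit (6). Conventional sampling forces an offset, and filter uncertainty forces a second integrator on balanced LTI designs. Controller (12) handles the three effects together and gives global asymptotic stability of every connected ImG with monotone loads.

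The limit (6) is sharp for a known filter and a fixed delay. For uncertain filters and schedules, the optimum is determined only up to the factor in Corollary 1. The design has low bandwidth and does not aim at active damping of the filter resonance. Saturation, sensor errors, and switching ripple are not covered.
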